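# Riemannian Broyden Methods without Strong Convexity: An Exponential Threshold for the Secant Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Gallivan, and Absil proved that their Riemannian Broyden methods, with parameters in $[0,1-\delta]$, converge on strongly retraction-convex functions. This paper replaces that hypothesis by the bound $\langle s_k,y_k\rangle\ge a\exp(-b/\|s_k\|)$ on the steps actually taken. If the gradient is locally Lipschitz, the iterates stay in a compact set, and the steps satisfy the strong Wolfe conditions, then this bound implies $\liminf\|\operatorname{grad}f(x_k)\|=0$ without any convexity. A smooth example on a flat three-dimensional manifold shows that the power of $1/\|s_k\|$ cannot be increased. For retraction-convex functions of finite type the ordinary Wolfe conditions suffice, and the earlier theorem follows from the case of type two.

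**Key words.** Riemannian optimization, quasi-Newton methods, Broyden class, global convergence, nonconvex optimization

**AMS subject classifications.** 65K05, 90C26, 90C53

## 1. Introduction

In Euclidean space, the Broyden class joins the BFGS update ($\phi=0$) to the DFP update ($\phi=1$). Its convergence theory under the Wolfe conditions is due to Powell [12] and to Byrd, Nocedal, and Yuan [1]. It rests on the inequality
$$\|y_k\|^2\le M\langle s_k,y_k\rangle \tag{1.1}$$
between the step $s_k$ and the gradient difference $y_k$, which convexity supplies. On nonconvex functions BFGS can fail [2, 9, 3]; in these examples the steps do not tend to zero. DFP can fail even on uniformly convex functions [8]. Positive nonconvex results are known for exact line searches, when the iterates converge [14], or when there are two variables, level sets are bounded, and first local minimizers are used [13].

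On manifolds, Ring and Wirth [15] analyzed BFGS under uniform convexity. Huang, Gallivan, and Absil [6, Theorem 3.1] treated $\phi_k\in[0,1-\delta]$ under strong retraction-convexity. For nonconvex problems, the BFGS method of [5], following [7], skips the update whenever $\langle s_k,y_k\rangle/\|s_k\|^2$ falls below a function of the gradient norm. Away from critical points, all these analyses require secant curvature of order $\|s_k\|^2$.

In the Riemannian setting, even convexity does not give (1.1). Take $f(x)=x_1+\|x\|^4$ on $\mathbb R^3$, and transport along $\xi$ by the rotation about $\xi$ through the angle $\|\xi\|$. This transport meets all requirements of [6]. A short step from the origin, nearly orthogonal to the gradient, has $\|y\|\approx\|s\|$ and $\langle s,y\rangle=4\|s\|^4$.

We show that the quadratic lower bound can be replaced by the *curvature bound*
$$\langle s_k,y_k\rangle\ge a\exp(-b/\|s_k\|), \tag{1.2}$$
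where $a,b>0$ are arbitrary. The update, the transports, and the parameter range are those of [6]. We assume a locally Lipschitz gradient, iterates in a compact set, and a bound on the final slope of each line search. The last assumption holds for strong Wolfe steps, and it follows from the hypotheses of [6, Theorem 3.1]. The conclusion is $\liminf\|\operatorname{grad}f(x_k)\|=0$. It becomes false if $1/\|s_k\|$ in (1.2) is raised to any power greater than one.

The trace and determinant estimates below come from [12, 1, 6]. Normalized search directions and their recursions are familiar from the exact line search analyses [11, 14, 13]. Here such a recursion is used for inexact steps to find long stretches of iterations on which the normalized direction varies little. The determinant argument is then applied to one stretch at a time.

Section 2 recalls the methods, and section 3 contains the convergence analysis. Section 4 gives ways of ensuring (1.2) and recovers the theorem of [6]. Section 5 proves that the exponent is sharp, and section 6 concludes.

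## 2. The RBroyden family

Let $\mathcal M$ be a smooth $d$-dimensional Riemannian manifold, and let $R$ be a $C^2$ retraction defined on its tangent bundle. Write $\zeta^\flat=\langle\zeta,\cdot\rangle$ and $m_{x,\eta}(t)=f(R_x(t\eta))$. As in [6], the vector transport $\mathcal T_\xi:\mathrm T_x\mathcal M\to\mathrm T_{R_x(\xi)}\mathcal M$ is a linear isometry satisfying
$$\|\mathcal T_\xi-\mathrm DR_x(\xi)\|=O(\|\xi\|)\quad\text{as }\xi\to0,\text{ locally uniformly in }x, \tag{2.1}$$
and the locking condition
$$\mathcal T_\xi\xi=\beta(\xi)\,\mathrm DR_x(\xi)[\xi],\qquad \beta(\xi)=\|\xi\|/\|\mathrm DR_x(\xi)[\xi]\|. \tag{2.2}$$

**Algorithm 1** (from [6]). Choose $x_0$, a symmetric positive definite $\mathcal B_0$, and constants $0<c_1<c_2<1$ and $\delta\in(0,1]$. While $g_k=\operatorname{grad}f(x_k)\ne0$:

1. Choose $\xi_k=-\alpha_k\mathcal B_k^{-1}g_k$, with $\alpha_k>0$, so that $m_k=m_{x_k,\xi_k}$ satisfies the Wolfe conditions
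$$m_k(1)\le m_k(0)+c_1m_k'(0),\qquad m_k'(1)\ge c_2m_k'(0).$$
2. Set $x_{k+1}=R_{x_k}(\xi_k)$, $\mathcal T_k=\mathcal T_{\xi_k}$, $\beta_k=\beta(\xi_k)$, and
$$s_k=\mathcal T_k\xi_k,\qquad y_k=\beta_k^{-1}g_{k+1}-\mathcal T_kg_k,\qquad \tilde{\mathcal B}_k=\mathcal T_k\mathcal B_k\mathcal T_k^{-1}.$$
3. Choose $\phi_k\in[0,1-\delta]$. With $z_k=y_k/\langle s_k,y_k\rangle-\tilde{\mathcal B}_ks_k/\langle s_k,\tilde{\mathcal B}_ks_k\rangle$, set
$$\mathcal B_{k+1}=\tilde{\mathcal B}_k-\frac{\tilde{\mathcal B}_ks_k(\tilde{\mathcal B}_ks_k)^\flat}{\langle s_k,\tilde{\mathcal B}_ks_k\rangle}+\frac{y_ky_k^\flat}{\langle s_k,y_k\rangle}+\phi_k\langle s_k,\tilde{\mathcal B}_ks_k\rangle z_kz_k^\flat .$$

We write $\mathcal H_k=\mathcal B_k^{-1}$ and
$$\ell_k=\|s_k\|,\quad \pi_k=-\langle g_k,\xi_k\rangle,\quad \sigma_k=\langle s_k,y_k\rangle,\quad t_k=\pi_k/\sigma_k,\quad Q_k=\langle g_k,\mathcal H_kg_k\rangle .$$

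Lemma 2.1 collects facts from [6, Lemma 2.1 and (3.17)] that do not involve convexity.

**Lemma 2.1.** *Every $\mathcal B_k$ is symmetric positive definite, and*
$$\sigma_k=m_k'(1)-m_k'(0)\ge(1-c_2)\pi_k>0,\qquad \det\mathcal H_{k+1}\le\frac{t_k\pi_k}{Q_k}\det\mathcal H_k. \tag{2.3}$$
*Moreover, with $\tilde g_k=\mathcal T_kg_k$,*
$$\mathcal B_{k+1}=\tilde{\mathcal B}_k+\frac{\phi_k(\tilde g_k+t_ky_k)(\tilde g_k+t_ky_k)^\flat-\tilde g_k\tilde g_k^\flat}{Q_k}+\frac{y_ky_k^\flat}{\sigma_k}. \tag{2.4}$$

*Proof.* Suppose $\mathcal B_k$ is positive definite. Isometry and (2.2) give the formula for $\sigma_k$, and the second Wolfe condition gives its lower bound. Substituting $\tilde{\mathcal B}_ks_k=-\alpha_k\tilde g_k$ and $\langle s_k,\tilde{\mathcal B}_ks_k\rangle=\alpha_k\pi_k=\pi_k^2/Q_k$ into step 3 gives (2.4). The BFGS update preserves positive definiteness and multiplies the determinant by $\sigma_k/\langle s_k,\tilde{\mathcal B}_ks_k\rangle$. The term containing $\phi_k$ is positive semidefinite. ∎

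## 3. Global convergence analysis

### 3.1. Basic assumptions and definitions

We consider an infinite run of Algorithm 1. The following assumptions are in force throughout section 3.

**Assumption 3.1.** *The gradient of $f$ is locally Lipschitz, and the iterates lie in a compact set $\mathcal C$.*

**Assumption 3.2.** *There is a constant $c_3$ such that $\sigma_k\le c_3\pi_k$ for all $k$.*

The strong Wolfe condition $|m_k'(1)|\le c_2|m_k'(0)|$ gives Assumption 3.2 with $c_3=1+c_2$. Assumption 3.1 and the first Wolfe condition give
$$\textstyle\sum_k\pi_k<\infty. \tag{3.1}$$

**Definition 3.1.** *The run* stalls *if $\ell_k\to0$ and $G=\inf_k\|g_k\|>0$.*

The analysis follows the quantities
$$v_k=\frac{\mathcal H_kg_k}{Q_k}=-\frac{\xi_k}{\pi_k},\qquad w_k=\|v_k\|=\frac{\ell_k}{\pi_k},\qquad \mathcal K_k=\mathcal H_k-Q_kv_kv_k^\flat .$$
Take an orthonormal basis whose first vector is $g_k/\|g_k\|$. Then $\mathcal K_k=\operatorname{diag}(0,S)$, where $S\succ0$ is the Schur complement of the leading entry $Q_k/\|g_k\|^2$ of $\mathcal H_k$. Since $S^{-1}$ is the trailing block of $\mathcal B_k$,
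$$(\operatorname{tr}\mathcal B_k)^{-(d-1)}\le\det S=\|g_k\|^2\,\frac{\det\mathcal H_k}{Q_k}\le(\operatorname{tr}\mathcal K_k)^{d-1}. \tag{3.2}$$

Every smooth Riemannian manifold embeds isometrically in a Euclidean space [10]. We fix such an embedding, so that points and vectors from different tangent spaces can be subtracted. Put
$$e_k=\|v_{k+1}-v_k\|+1/Q_{k+1}.$$

### 3.2. Preliminary lemmas

Lemma 3.1 contains the geometric estimates.

**Lemma 3.1.** *There are $r_0,L>0$ such that, if $\ell_k\le r_0$ and $\zeta\in\mathrm T_{x_k}\mathcal M$, then*
$$\|x_{k+1}-x_k-\xi_k\|\le L\ell_k^2,\quad \|\mathcal T_k\zeta-\zeta\|\le L\ell_k\|\zeta\|,\quad |\beta_k^{-1}-1|\le L\ell_k,\quad \|y_k\|\le L\ell_k .$$

*Proof.* The second derivatives of $R_x$ are bounded for $x\in\mathcal C$ and $\|\xi\|\le1$, and $\mathrm DR_x(0)$ is the inclusion. This gives the first bound and $\|\mathrm DR_x(\xi)\zeta-\zeta\|=O(\|\xi\|\|\zeta\|)$. The second and third bounds then follow from (2.1) and the definition of $\beta$. The fourth follows from these two and $\|g_{k+1}-g_k\|=O(\ell_k)$. ∎

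Lemma 3.2 is purely algebraic. It shows that a change in $v_k$ is paid for by a decrease in $\mathcal K_k$.

**Lemma 3.2.** *Let $u_k=\beta_kv_{k+1}-\mathcal T_kv_k$. Then*
$$\mathcal K_{k+1}+\beta_k^{-2}Q_{k+1}\,u_ku_k^\flat\preceq\mathcal T_k\big(\mathcal K_k+\sigma_kv_kv_k^\flat\big)\mathcal T_k^{-1},$$
*with equality if $\phi_k=0$.*

*Proof.* Identify the two tangent spaces by $\mathcal T_k$, use an orthonormal basis, and drop the index $k$. Put $H'=\mathcal H_{k+1}$ and
$$g'=g+y=\beta^{-1}g_{k+1},\qquad Q'=g'^TH'g'=\beta^{-2}Q_{k+1},\qquad v'=H'g'/Q'=\beta v_{k+1}.$$
Then $\mathcal K_{k+1}=H'-Q'v'v'^T$. With $P=I-vg'^T$,
$$PH'P^T=H'-Q'(vv'^T+v'v^T)+Q'vv^T=\mathcal K_{k+1}+Q'uu^T .$$
Since $\phi\ge0$, the matrix $H'$ is at most the inverse of the BFGS update:
$$H'\preceq V\mathcal HV^T+ss^T/\sigma,\qquad V=I-sy^T/\sigma,$$
with equality if $\phi=0$. From $s=-\pi v$ and $g'^Ts=\sigma-\pi$ we get $Ps=-\sigma v$. Hence $PV=P+vy^T=I-vg^T$. Finally, $(I-vg^T)\mathcal H(I-gv^T)=\mathcal K$, so $PH'P^T\preceq\mathcal K+\sigma vv^T$. ∎

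Lemma 3.3 combines Lemma 3.2 with the classical trace estimate.

**Lemma 3.3.** *If the run stalls, there are $C_0\ge1$ and $k_*$ such that, for all $N\ge k_0\ge k_*$,*
$$\operatorname{tr}\mathcal B_N+\operatorname{tr}\mathcal K_N+\sum_{k=k_0}^{N-1}e_k\le C_0\Big(\operatorname{tr}\mathcal B_{k_0}+\operatorname{tr}\mathcal K_{k_0}+\sum_{k=k_0}^{N-1}\ell_kw_k\Big). \tag{3.3}$$

*Proof.* Let $Z$ be the quantity in parentheses. Implied constants below do not depend on $k_0$ or $N$.

Since $t_k\le1/(1-c_2)$, we can choose $k_*$ so that $\ell_k\le r_0$ and $t_k\|y_k\|\le\delta G/4$ for $k\ge k_*$. Then
$$\phi_k\|\tilde g_k+t_ky_k\|^2\le(1-\delta)(1+\delta/4)^2\|g_k\|^2\le(1-\delta/2)\|g_k\|^2 .$$
Taking traces in (2.4) and using $\ell_k^2/\pi_k=\ell_kw_k$ gives
$$\operatorname{tr}\mathcal B_{k+1}+\frac{\delta G^2}{2Q_k}\le\operatorname{tr}\mathcal B_k+\frac{L^2}{1-c_2}\,\ell_kw_k .$$
Sum over $k$ and note that $1/Q_N\le\operatorname{tr}\mathcal B_N/G^2$. This yields
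$$\operatorname{tr}\mathcal B_N+\sum_{k=k_0}^{N}1/Q_k=O(Z).$$
Assumption 3.2 gives $\sigma_kw_k^2\le c_3\ell_kw_k$. Taking traces in Lemma 3.2 and summing therefore yields
$$\operatorname{tr}\mathcal K_N+\sum_{k=k_0}^{N-1}\beta_k^{-2}Q_{k+1}\|u_k\|^2=O(Z).$$
Since $v_{k+1}=\beta_k^{-1}(u_k+\mathcal T_kv_k)$, Lemma 3.1 gives
$$\|v_{k+1}-v_k\|\le\beta_k^{-1}\|u_k\|+2L\ell_kw_k\le\tfrac12\beta_k^{-2}Q_{k+1}\|u_k\|^2+\frac1{2Q_{k+1}}+2L\ell_kw_k .$$
The last three displays imply (3.3). ∎

Lemma 3.4 extracts stretches of a fixed length on which $w_k$ varies by at most a factor of two.

**Lemma 3.4.** *If the run stalls, then $w_k\to\infty$, and there are $\rho\in(0,1)$ and infinitely many disjoint intervals $I$ of indices such that, with $W=\max_{k\in I}w_k$:*

(a) $\rho<\sum_{k\in I}\ell_k\le2\rho$;

(b) $\sum_{k\in I}e_k\le W/2$, *and hence $w_k\ge W/2$ for all $k\in I$;*

(c) $\operatorname{tr}\mathcal B_k+\operatorname{tr}\mathcal K_k\le W^3$ *for $\min I\le k\le\max I+1$.*

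*Proof.* For large $k$ we have $(1-c_2)\pi_k\le\sigma_k\le L\ell_k^2$, so $w_k\ge(1-c_2)/(L\ell_k)\to\infty$.

We claim that $\sum\ell_k=\infty$. Otherwise choose $k_0\ge k_*$ with $C_0\sum_{k\ge k_0}\ell_k\le1/2$, and put $M_N=\max_{k_0\le k\le N}w_k$. By (3.3),
$$M_N\le w_{k_0}+\sum_{k=k_0}^{N-1}e_k\le\text{const}+M_N/2 .$$
Thus $w_k$ is bounded, a contradiction.

Let $\rho=1/(8C_0)$, and fix $k_0\ge k_*$ such that $\ell_k\le\rho$ for $k\ge k_0$. Divide the indices $k\ge k_0$ into consecutive intervals $I_1,I_2,\dots$ satisfying (a). Put
$$W_j=\max_{k\in I_j}w_k,\qquad E_j=\sum_{k\in I_j}e_k,\qquad \Sigma_J=\sum_{j\le J}W_j .$$
By (3.3) there is a constant $C_1$ such that
$$\sum_{j\le J}E_j\le C_1+\tfrac14\Sigma_J,\qquad \operatorname{tr}\mathcal B_k+\operatorname{tr}\mathcal K_k\le C_1+\tfrac14\Sigma_J\quad(k_0\le k\le\max I_J+1). \tag{3.4}$$
Since $\sum_{k\in I_j}\pi_k\ge\rho/W_j$, (3.1) shows that $\sum1/W_j<\infty$. The Cauchy–Schwarz inequality then gives $J=O(\Sigma_J^{1/2})$. In particular, $\Sigma_J\to\infty$.

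Suppose that $W_j\le2E_j+\Sigma_j^{1/3}$ for all large $j$. Summing and using (3.4), we obtain
$$\Sigma_J\le O(1)+\tfrac12\Sigma_J+J\Sigma_J^{1/3}=\tfrac12\Sigma_J+O(\Sigma_J^{5/6}),$$
which is impossible. Hence infinitely many $j$ satisfy both $E_j\le W_j/2$ and $\Sigma_j\le W_j^3$. The first inequality is (b). For large $j$, the second and (3.4) give (c). ∎

Lemma 3.5 takes the place of [6, Lemma 3.11].

**Lemma 3.5.** *All but finitely many of the intervals in Lemma 3.4 satisfy $W\ge n^{n/(6d)}$, where $n=|I|$.*

*Proof.* Along these intervals $W\to\infty$, and $n\to\infty$ by (a). Put $D_k=\det\mathcal H_k/Q_k$. The norms $\|g_k\|$ are bounded above and away from zero. Hence (3.2) and (c) give, for large $W$,
$$D_{\max I+1}/D_{\min I}\ge W^{-6d}.$$
On the other hand, (2.3) gives $D_{k+1}/D_k\le\pi_k/((1-c_2)Q_{k+1})$. By (a) and (b),
$$\sum_{k\in I}\pi_k\le\frac{4\rho}W,\qquad \sum_{k\in I}\frac1{Q_{k+1}}\le\frac W2 .$$
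Applying the arithmetic–geometric mean inequality to each sum, we get
$$\frac{D_{\max I+1}}{D_{\min I}}\le\Big(\frac{2\rho}{(1-c_2)n^2}\Big)^n\le n^{-n}$$
for large $n$. Compare the two bounds. ∎

### 3.3. Main convergence result

**Theorem 3.1.** *Suppose Assumptions 3.1 and 3.2 hold and $\phi_k\in[0,1-\delta]$.*

(i) *If the run stalls, there is $c>0$ such that $\langle s_k,y_k\rangle\le\|s_k\|^{c/\|s_k\|}$ for infinitely many $k$.*

(ii) *If (1.2) holds for some $a,b>0$ and all large $k$, then $\liminf_{k\to\infty}\|\operatorname{grad}f(x_k)\|=0$.*

*Proof.* (i) Take an interval $I$ as in Lemma 3.5, and let $k$ index its longest step. Then $n\ge\rho/\ell_k$. If $I$ is late enough, $2c_3\ell_k\le1$ and $\ell_k\le\rho^2$. Therefore
$$\sigma_k\le\frac{c_3\ell_k}{w_k}\le\frac1W\le n^{-n/(6d)}\le\Big(\frac{\ell_k}\rho\Big)^{\rho/(6d\ell_k)}\le\ell_k^{\,\rho/(12d\ell_k)} .$$

(ii) Assumption 3.2 and (3.1) give $\sigma_k\to0$, so (1.2) forces $\ell_k\to0$. If the conclusion fails, the run stalls. But $\ell^{c/\ell}<ae^{-b/\ell}$ for all small $\ell$, so (i) contradicts (1.2). ∎

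The restriction $\delta>0$ cannot be dropped. By [8, Theorem 1], there is a uniformly convex $C^2$ function on $\mathbb R^2$ on which DFP with strong Wolfe steps has $\|g_k\|\to1$.

The same lemmas also restrict where a run can stall.

**Theorem 3.2.** *Under the hypotheses of Theorem 3.1, suppose the run stalls. Then the set of accumulation points of $\{x_k\}$ contains a Lipschitz curve $X:[0,\rho]\to\mathcal M$ of unit speed. If $f\in C^2$, then $m_{X,\dot X}'(0)=m_{X,\dot X}''(0)=0$ almost everywhere along it.*

*Proof.* Take $I$ as in Lemma 3.5. For $\tau\in[0,\rho]$, let $k$ be the first index in $I$ with $\sum_{i\in I,\,i\le k}\ell_i>\tau$. Set $X_I(\tau)=x_k$ and $\eta_I(\tau)=\xi_k/\ell_k=-v_k/w_k$.

By Lemma 3.4(b), $\eta_I$ has total variation at most $\sum_{k\in I}2e_k/w_k\le2$. By Helly's selection theorem, along a subsequence of intervals $X_I(0)$ converges and $\eta_I\to\eta$ pointwise, with $\|\eta\|=1$. Lemma 3.1 gives $X_I(\tau)-X_I(0)-\int_0^\tau\eta_I\to0$. Hence $X_I(\tau)\to X(\tau)=X(0)+\int_0^\tau\eta$, which proves the first claim.

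Now let $f\in C^2$. We have $m'_{X_I,\eta_I}(0)=-1/w_k\to0$. By uniform continuity, $m''_{X_I,\eta_I}(0)=\sigma_k/\ell_k^2+o(1)$. Thus
$$\int_0^\rho|m''_{X_I,\eta_I}(0)|\,d\tau\le\sum_{k\in I}\frac{\sigma_k}{\ell_k}+o(1)\le\frac{2c_3n}W+o(1)\to0 .$$
Dominated convergence completes the proof. ∎

## 4. Ensuring the curvature bound

We use the terminology of [6]. The iterates *stay continuously* in a set $\mathcal S$ if $R_{x_k}(\tau\xi_k)\in\mathcal S$ for all $k$ and $\tau\in[0,1]$. The function $f$ is *retraction-convex* in $\mathcal S$ if $m_{x,\xi}$ is convex on $[0,1]$ whenever the arc $R_x([0,1]\xi)$ lies in $\mathcal S$.

### 4.1. From convexity of finite type

Corollary 4.1 uses only the Wolfe conditions of Algorithm 1. Assumption 3.2 is not among its hypotheses.

**Corollary 4.1.** *Let $\phi_k\in[0,1-\delta]$, and let the iterates stay continuously in a relatively compact set $\mathcal S$ in which $f$ is retraction-convex. Let $f$ and $R$ be $C^p$, with $p\ge2$. Suppose that $f$ has type $p$: for every $x\in\overline{\mathcal S}$ and every unit $\eta\in\mathrm T_x\mathcal M$, one of $m''_{x,\eta}(0),\dots,m^{(p)}_{x,\eta}(0)$ is nonzero. Then $\liminf\|g_k\|=0$.*

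*Suppose also that $x_k=R_{x^*}(\zeta_k)$, where $x^*$ is a critical point, $\{\zeta_k\}$ is bounded, and $R_{x^*}([0,1]\zeta_k)\subset\mathcal S$. Then $x_k\to x^*$.*

*Proof.* Let $m=m_{x,\eta}$, with $x\in\overline{\mathcal S}$ and $\|\eta\|=1$. As $\ell\to0$, the function $\tau\mapsto m''(\ell\tau)$ on $[0,1]$ differs by $o(\ell^{p-2})$ from its Taylor polynomial of degree $p-2$. By compactness, this is uniform in $(x,\eta)$, and some coefficient of the polynomial has modulus at least a fixed multiple of $\ell^{p-2}$. All norms on these polynomials are equivalent. Hence there are $r_1,C>0$ such that, for $\ell\le r_1$,
$$\ell^p+\ell^2\int_0^1|m''(\ell\tau)|\,d\tau\le C\ell^2\int_0^1(1-\tau)|m''(\ell\tau)|\,d\tau .$$
Put $\Gamma(\ell)=m(\ell)-m(0)-\ell m'(0)$. If $m$ is convex on $[0,\ell]$, then $\Gamma$ is nondecreasing there, and we obtain
$$\min(\ell,r_1)^p\le C\Gamma(\ell),\qquad\text{and}\qquad \ell\big(m'(\ell)-m'(0)\big)\le C\Gamma(\ell)\ \text{ if }\ell\le r_1. \tag{4.1}$$

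Along step $k$ we have $\Gamma(\ell_k)\le\pi_k\to0$. Thus $\ell_k\to0$, and eventually $\ell_k^p\le C\pi_k$ and $\sigma_k\le C\pi_k$. The second inequality gives Assumption 3.2. The first gives (1.2), by (2.3) and $\ell^p\ge e^{-p/\ell}$. Theorem 3.1 now applies.

For the second claim, convexity of $m_{x^*,\zeta_k}$ gives
$$0\le f(x_k)-f(x^*)\le m'_{x^*,\zeta_k}(1)=O(\|g_k\|).$$
The values $f(x_k)$ decrease, so they tend to $f(x^*)$. By (4.1), $\min(\|\zeta_k\|,r_1)^p\le C(f(x_k)-f(x^*))\to0$. ∎

Assumptions 3.1–3.3 of [6] imply all hypotheses of Corollary 4.1, with $p=2$ and with $\mathcal S$ the star-shaped neighborhood $\tilde\Omega$ used there. Thus [6, Theorem 3.1] is a special case.

If $\mathcal M$, $f$, and $R$ are real analytic and no $m_{x,\eta}$ with $x\in\overline{\mathcal S}$ and $\|\eta\|=1$ is affine, then $f$ has finite type by compactness. This covers the example with the rotating transport in section 1.

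### 4.2. From pseudoconvexity

Suppose Assumptions 3.1 and 3.2 hold and the iterates stay continuously in $\mathcal S$. Suppose also that every arc $R_x([0,1]\xi)\subset\mathcal S$ with $\xi\neq0$ satisfies
$$f(R_x(\xi))\le f(x)\quad\Longrightarrow\quad\langle\operatorname{grad}f(x),\xi\rangle\le-ae^{-b/\|\xi\|}. \tag{4.2}$$
Then (2.3) gives (1.2) with a smaller constant, so $\liminf\|g_k\|=0$. On a relatively compact set, (4.2) is preserved, up to the value of $a$, when $f$ is composed with a smooth function of positive derivative. It therefore admits functions that are not retraction-convex.

### 4.3. From a restart test

For a general objective, (1.2) can be monitored during the run.

**Corollary 4.2.** *Fix $a,b>0$, and modify Algorithm 1 by setting $\mathcal B_{k+1}=\mathrm{id}$ whenever (1.2) fails. Under Assumptions 3.1 and 3.2, with $\phi_k\in[0,1-\delta]$, every infinite run has $\liminf\|g_k\|=0$.*

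*Proof.* If there are finitely many restarts, apply Theorem 3.1 to the run after the last one. Otherwise $\pi_k=\|g_k\|\ell_k$ for infinitely many $k$. If $\|g_k\|\ge G>0$, then (3.1) gives $\ell_k\to0$ along these indices. This contradicts $(1-c_2)G\ell_k\le\sigma_k\le L\ell_k^2$. ∎

For short steps, this threshold is exponentially smaller than the skipping threshold of [7, 5] at a fixed gradient norm. Those methods, on the other hand, allow weaker line searches.

## 5. Sharpness of the exponent

**Theorem 5.1.** *Let $\mathcal M=\mathbb R\times(\mathbb R/10\mathbb Z)\times\mathbb R$ be flat, with $R_x(\xi)=x+\xi$ and $\mathcal T_\xi=\mathrm{id}$. There exist $f\in C^\infty(\mathcal M)$ with compact sublevel sets, an operator $\mathcal B_0$, and a sequence $\{x_k\}$ that is a run of Algorithm 1 for every admissible choice of $c_1$, $c_2$, and $\{\phi_k\}$, such that*
$$\langle g_{k+1},s_k\rangle=0,\qquad \|g_k\|\ge1,\qquad s_k\to0 .$$
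*Moreover, for every $\kappa>1$, $\langle s_k,y_k\rangle\ge\exp(-\|s_k\|^{-\kappa})$ for all large $k$.*

The rest of this section is the proof. As in [2, 8], we first prescribe the points and gradients and then interpolate them.

### 5.1. A reduced recursion

We drop the index $k$ and mark the next iterate by $+$. Every step will have $s=-\sigma v$ and $g_+^Tv=0$, so that $\pi=\sigma$.

By (2.4), $\phi$ then only adds a multiple of $g_+g_+^T$ to $\mathcal B_+$. This changes $\mathcal H_+$ by a multiple of $v_+v_+^T$ and leaves $v_+$ and $\mathcal K_+$ unchanged, which is Dixon's observation [4]. We may therefore compute them with $\phi=0$. Applying the identity of Lemma 3.2 to $g_+$ gives $Q_+(v_+-v)=\mathcal Kg_+$, and hence
$$v_+=v+\frac{\mathcal Kg_+}{g_+^T\mathcal Kg_+},\qquad \mathcal K_+=\mathcal K-\frac{\mathcal Kg_+g_+^T\mathcal K}{g_+^T\mathcal Kg_+}+\sigma vv^T. \tag{5.1}$$

Write $x=(z,\theta,r)$. A bar denotes the $(\theta,r)$ part of a vector or the corresponding block of a matrix. Fix a smooth function $\lambda(\theta)\ge1$ that equals $1$ outside $(1/4,3/4)$ and has $\int\lambda'^2=3$. The $z$ component of $g$ will always be $\lambda(\theta)$.

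We represent the state by $T>0$ and $A,N\in\mathbb R^2$, where
$$\bar v=-TA,\qquad \bar{\mathcal K}=T(AA^T+NN^T),\qquad \Delta=A_1N_2-A_2N_1\ne0 .$$
A step is specified by $h>0$ and $\tau\ne0$. Take $\sigma=h/T$, so that $\bar s=hA$, and put
$$\mu=\frac{\lambda(\theta_+)}{\lambda(\theta)},\quad \epsilon=\mu-1,\quad \gamma=\frac1{1+\tau^2},\quad q=\gamma+\frac{\epsilon^2}h,\quad M=A+\tau N .$$
Define $g_+=\mu g+(0,\zeta)$, where $\zeta\in\mathbb R^2$ solves
$$T\zeta^TA=\mu,\qquad T\zeta^TN=-\mu/\tau. \tag{5.2}$$
Then $g_+^Tv=0$. Since $\mathcal Kg=0$, (5.1) gives
$$\bar v_+=-\frac T\mu(\gamma M+\epsilon A),\qquad \bar{\mathcal K}_+=T(\gamma MM^T+hAA^T).$$
Expanding shows that this state is represented by
$$T_+=\frac{qT}{\mu^2},\quad A_+=\frac\mu q(\gamma M+\epsilon A),\quad N_+=\frac\mu q\sqrt{\frac\gamma h}\,(hA-\epsilon M),\quad \Delta_+=-\frac{\mu^2}q\sqrt{\gamma h}\,\tau\Delta. \tag{5.3}$$
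When $\epsilon=0$, this reduces to
$$T_+=\gamma T,\qquad A_+=A+\tau N,\qquad N_+=\sqrt{h/\gamma}\,A. \tag{5.4}$$

### 5.2. One cycle

The steps are grouped into cycles $j=j_0,j_0+1,\dots$. Error terms are uniform as $j\to\infty$, and $j_0$ is large enough for all inequalities below. For cycle $j$, put
$$n=\lceil j/\log^3j\rceil,\qquad p=\lceil3\log j\rceil,\qquad \ell=\frac{10p+j^{-2}}{10np+1}=\frac{1+o(1)}n .$$
The cycle consists of $p$ laps of $10n$ steps, one braking step, and one side step. This is at most $j$ steps.

Except in the side step we take $h=\ell/A_1$, so that $\theta$ advances by $\ell$. The first cycle starts at $\theta=0$, and cycle $j$ advances $\theta$ by $j^{-2}$ modulo $10$. Every lap therefore starts within $1/10$ of $\theta=0$. It will also start with $A_1=1$ and $|N_1|\le1$.

*The first $n$ steps of a lap.* Take $\tau=\pm\ell^2$, with signs chosen below. Put $U=TA_1$ and $\Theta=\lambda^2T$. While $1/5\le A_1\le2\max\lambda^2$ and $|N_1|\le1$, (5.3) and $\epsilon=O(\ell)$ give
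$$U_+=(1+O(\ell^2))U,\qquad \Theta_+=\gamma\Theta+\frac{(\lambda_+-\lambda)^2}\ell\,U,\qquad N_{+,1}=O(\sqrt\ell).$$
Let $T^0$ be the value of $T$ at the start of the lap. Then
$$U=(1+O(\ell))T^0,\qquad \Theta=\Big(1+\sum\frac{(\lambda_+-\lambda)^2}\ell+O(\ell)\Big)T^0,$$
where the sum runs over the steps taken so far. This sum is at most $\int\lambda'^2=3$ by the Cauchy–Schwarz inequality. Since $A_1=\lambda^2U/\Theta$, the assumed bounds persist by induction.

After $n$ steps the sum is $3+o(1)$, so $T=(4+o(1))T^0$ and $A_1=1/4+o(1)$. The last of these steps has $\epsilon=0$, so $N_1=(1/2+o(1))\sqrt\ell$.

*The remaining $9n$ steps of a lap.* Here $\epsilon=0$. Choose $\tau$ so that $A_1$ returns to $1$ in equal increments, which are $\tau N_1=(1/12+o(1))\ell$. By (5.4), $N_{+,1}=\sqrt{\ell A_1/\gamma}$. Induction gives
$$\tfrac12+o(1)\le N_1/\sqrt\ell\le1+o(1),\qquad \sqrt\ell/13\le\tau\le\sqrt\ell/5 .$$
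The product of the factors $\gamma$ is at least $\exp(-9n\ell/25)\ge2/3$.

A full lap thus multiplies $T$ by a number in $[2,5]$. It ends with $A_1=1$ and $N_1=(1+o(1))\sqrt\ell$. By (5.3), each step of a lap satisfies
$$\ell^3\le\Big|\frac{\Delta_+}\Delta\Big|\le\ell,\qquad \Big|\frac{A_{+,2}}{A_{+,1}}-\frac{A_2}{A_1}\Big|=\frac{\mu\gamma|\tau\Delta|}{qA_1A_{+,1}}\le|\Delta|. \tag{5.5}$$
The sign of $\Delta_+$ is that of $-\tau\Delta$. We choose the free signs so that $\Delta<0$ after the last lap.

*The braking step.* Let $A^0$ be the current value of $A$, and put $\chi=-\Delta/N_1>0$. Take $\tau=-1/N_1$. Here $\epsilon=0$, and (5.4) gives
$$A_+=(0,\chi),\qquad N_+=\nu A^0\ \text{ with }\nu=1+o(1),\qquad T_+=(1+o(1))\ell T .$$

*The side step.* Take $h=j^{-2}/\chi$ and $\tau=1/\nu$. Then $\theta$ is unchanged and $r$ increases by $j^{-2}$. By (5.4),
$$A_+=A^0+(0,\chi),\qquad N_+=\big(0,(\sqrt2+o(1))\sqrt\chi/j\big),\qquad T_+=(\tfrac12+o(1))T .$$
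The next cycle therefore starts with $A_1=1$ and $N_1=0$.

### 5.3. Size estimates

Let $T_j$ and $Y_j$ be the values of $T$ and $\log(1/|\Delta|)$ at the start of cycle $j$. Begin with $T_{j_0}=e^{2j_0}$, $A_1=1$, and $N=(0,e^{-\sqrt{j_0}})$.

The ratio $T_{j+1}/T_j$ lies in $[2^p\ell/3,\,5^p]\subset[e^2,j^5]$. Hence $e^{2j}\le T_j\le j^{5j}$. Within cycle $j$, $T$ differs from $T_j$ by a factor $j^{O(1)}$.

We have $np\log(1/\ell)=(3+o(1))j/\log j$. Thus (5.5) and the formulas for the last two steps give
$$\sqrt{j+1}\le Y_{j+1}-\tfrac12Y_j\le50j/\log j .$$
By induction, $\sqrt j\le Y_j\le100j/\log j$. Throughout cycle $j$, therefore,
$$e^{-200j/\log j}\le|\Delta|,\ \chi\le e^{-\sqrt j}. \tag{5.6}$$

The recursions for $T$, $A_1$, $N_1$, $\Delta$, and the increments of the slope $A_2/A_1$ do not involve the initial slope. Here the braking and side steps count as one increment $\chi$. By (5.5) and (5.6), the increments are summable, so we can choose the initial $A_2$ to make the slope tend to zero. In cycle $j$ its modulus is then at most $\sum_{i\ge j}ie^{-\sqrt i}$.

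It follows that $A$ and $N$ are bounded. Every step has $|\tau|\ge\ell^2$ and $j^{-2}\le h\le e^{o(j)}$. Hence (5.2), (5.6), and $\sigma=h/T$ give, in cycle $j$,
$$\|\zeta\|\le e^{-j},\qquad j^{-6j}\le\sigma\le e^{-j}. \tag{5.7}$$

Assign each iterate to the cycle of the step that leaves it. The slope bound shows that $r$ varies by at most $j^{-2}/4$ among the iterates of cycle $j$. Because of the side steps, these iterates are at distance at least $j^{-2}/2$ from those of all later cycles.

Within cycle $j$, the $\theta$ coordinates relative to the first one are $i\ell$, for $0\le i\le10np+1$. Each differs by at most $j^{-2}$ from $10ip/(10np+1)$. Since $p$ and $10np+1$ are coprime, the latter numbers are distinct modulo $10$, with spacing at least $10/j$, except for the first and last. Those two iterates differ in $\theta$ by exactly $j^{-2}$. Consequently the balls of radius $j^{-2}/5$ around all the iterates are pairwise disjoint.

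### 5.4. The objective function

Let $j(k)$ be the cycle of $x_k$. Call a sequence *negligible* if it is $O(j(k)^{-m})$ for every $m$. Tail sums of negligible sequences are negligible, because cycle $j$ has at most $j$ steps.

Set
$$\omega_k=-\sum_{i\ge k}\frac{\zeta_i}{\lambda(\theta_{i+1})},\qquad g_k=\lambda(\theta_k)\,(1,\omega_k),\qquad f_k=\sum_{i\ge k}\sigma_i .$$
Then $g_{k+1}=\mu_kg_k+(0,\zeta_k)$, as required, and $\|g_k\|\ge1$.

Extend the initial $\bar v$ and $\bar{\mathcal K}$ to a vector $v_0$ and a symmetric matrix $\mathcal K_0$ by requiring $g_0^Tv_0=1$ and $\mathcal K_0g_0=0$. Then $\mathcal H_0=\mathcal K_0+v_0v_0^T$ is positive definite and realizes the initial state. The step sizes are $\alpha_k=\sigma_k/Q_k>0$.

By (5.7), $\omega_k$ and $f_k$ are negligible. The equation $g_k^Ts_k=-\sigma_k$ shows that the $z$ component of $s_k$ is negligible. Choose the initial $z$ so that the $z$ coordinates of the iterates tend to zero; they are then negligible too. With $F(x)=\lambda(\theta)z$, both $f_k-F(x_k)$ and $g_k-\nabla F(x_k)$ are negligible.

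Let $\psi$ be smooth, supported in the unit ball, and equal to $1$ near the origin. Define
$$f(x)=F(x)+\sum_k\psi\big(5j(k)^2(x-x_k)\big)\Big[f_k-F(x_k)+\big(g_k-\nabla F(x_k)\big)^T(x-x_k)\Big].$$
For each $m$, the $C^m$ norms of the terms are negligible, so $f\in C^\infty$. The supports are disjoint, so $f(x_k)=f_k$ and $\nabla f(x_k)=g_k$.

The iterates are bounded. To make the sublevel sets compact, add a smooth function that vanishes near their closure and equals $z^2+r^2$ outside a compact set.

We have $f_{k+1}-f_k=g_k^Ts_k$ and $g_{k+1}^Ts_k=0$, so the strong Wolfe conditions hold for all $c_1,c_2$. Finally, $\|s_k\|=O(\log^3j/j)$ in cycle $j$, while (5.7) gives $\log(1/\sigma_k)\le6j\log j$. For every $\kappa>1$, the latter is eventually at most $\|s_k\|^{-\kappa}$. This proves Theorem 5.1. ∎

## 6. Conclusion

For RBroyden methods with $\phi_k\in[0,1-\delta]$, and under Assumptions 3.1 and 3.2, secant curvature as small as $a\exp(-b/\|s_k\|)$ forces a subsequence of the gradients to zero. No higher power of $1/\|s_k\|$ does so. The result contains the convergence theorem of [6] and extends it, with the same Wolfe line search, to retraction-convex functions of finite type.

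The analysis gives no rate of convergence. A gap of logarithmic factors in the exponent also remains between Theorem 3.1(i) and the example of section 5.
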